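# Drawing Several Dependent Arms in a Mean-Variance Bandit: Nearly Matching Regret Bounds for Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-variance bandit, a learner is judged by the empirical mean and variance of its rewards. Hu, Charpentier, Ghossoub and Schied allow the $K$ arms to be dependent and let the learner draw one of $P$ fixed combinations of them. Their regret bound grows linearly in $P$. We determine how far this can be improved. We assume that each round has a fresh sub-Gaussian reward vector with bounded means, that only the chosen combination's reward is seen, and that the risk tolerance $\rho$ is bounded away from 1. Let $K\ge64$ and let the horizon satisfy $n\ge CK^{15}$. For $2\le P\le2^K$, the hardest collection of at most $P$ combinations has minimax regret of exact order $(K^2\log(1+P/K^2)/n)^{1/3}$. If the learner draws any $m$ arms with equal weights, where $2\le m\le K/4$, the order is $(K^2\min\{m,\rho^{-2}\}/n)^{1/3}$, up to a factor $\log^{1/3}(K/m)$.

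## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among $K$ arms with unknown reward distributions and sees only the outcome of its choice. In the mean-variance version, the learner wants its rewards to be both high and steady. Its regret is the amount by which the empirical mean-variance of these rewards exceeds the mean-variance of the best fixed choice.

Many decisions involve several arms at once. A budget may be split among projects, or a treatment may mix several drugs, with only the overall outcome observed. Hu et al. (2025) model this by fixing $P$ convex combinations of $K$ possibly dependent arms and running their RALCB algorithm with each combination as a new arm. If one combination is better than all others by at least $\Delta$, their Theorem 3.1 bounds the expected regret after $n$ rounds by $\mathcal O(P\log(n)/(n\Delta^2))$.

When any $m$ arms may be drawn, $P=\binom Km$. On the other hand, all mean-variances are determined by about $K^2$ parameters. We show that in general neither count gives the true cost.

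### 1.1 Related Work

Sani et al. (2012) introduced the criterion. They identified its *exploration risk*, the variance created by alternating between arms with different means. For $P$ unrelated arms, their explore-then-commit bound is of order $Pn^{-1/3}$. Vakili and Zhao (2016) proved that the worst-case rate $n^{-1/3}$ cannot be improved. Neither paper treats combinations of arms. Three other lines of work are relevant.

- *Combinations of arms.* Du et al. (2021) study continuous weights under an additive mean-covariance regret, which has no exploration risk. When only the weighted reward is observed, they obtain average regret $\widetilde{\mathcal O}(n^{-1/3})$, without a matching lower bound. For a linear objective over $m$-sets, with $K/m$ above a constant, Maiti et al. (2026) show that finding an $\varepsilon$-optimal set takes $\Omega(Km/\varepsilon^2)$ samples. Simchowitz et al. (2016) study dependent arms when the reward is the maximum over the chosen set.

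- *Quadratic objectives.* In bandit PCA on the unit sphere, cumulative regret $\widetilde{\mathcal O}(K\sqrt n)$ is attainable (Kotłowski and Neu, 2019). This corresponds to about $K^2/\varepsilon^2$ samples for accuracy $\varepsilon$. A large action set therefore does not by itself force a cost beyond the parameter count.

- *Adaptive measurements.* Simchowitz et al. (2018) and Kacham and Woodruff (2023) prove lower bounds for adaptive queries by adding a rank-one spike to a Gaussian matrix. We borrow this device. Our spike is weak and comes from a small set, so that it determines the optimal action, and we show that even its presence is hard to detect.

### 1.2 Contributions

All results assume sub-Gaussian arms with bounded means, a fresh reward vector in each round, and $\rho$ bounded away from 1.

First, we show that the factor $P$ in the bound of Hu et al. (2025) can be replaced by
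$$d:=K^2\log(1+P/K^2),$$
with $\log(Kn)$ in place of $\log n$. For $K\ge8$, $2\le P\le2^K$, small gaps and long horizons, we construct combinations for which this is optimal up to that logarithm. For $n\ge CK^{15}$, the same example has minimax regret of order $(d/n)^{1/3}$, which matches our upper bound up to a constant.

Second, we treat the case in which any $m$ arms can be drawn with equal weights. For $K\ge64$, $2\le m\le K/4$ and $n\ge CK^{15}$, the minimax regret is of order
$$\big(K^2\min\{m,\rho^{-2}\}/n\big)^{1/3},$$
up to a factor $\log^{1/3}(K/m)$. Here the action set is given, so the hard structure has to be encoded in the covariance matrix.

The lower bounds are the main contribution. Their central step is a one-sided polynomial bound on a likelihood ratio, which makes moment matching work against adaptive sampling. The upper bounds combine standard elimination methods with the observation that diversification limits exploration risk.

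Section 2 sets up the model. Section 3 presents the algorithm and the theorems, and Section 4 contains the proofs.

## 2 Problem Formulation

Let $K\ge2$, and let $\mathbf X_t=(X_t^1,\dots,X_t^K)$, $t\ge1$, be i.i.d. with unknown law $\nu$. We write $\mathcal M_K$ for the set of laws under which each $X_t^i$ has a mean $\mu_i\in[0,1]$ and sub-Gaussianity parameter $\theta=1$:
$$\mathbb E\big[e^{s(X_t^i-\mu_i)}\big]\le e^{s^2/2}\qquad(s\in\mathbb R).$$
The dependence between coordinates is arbitrary.

A *portfolio* is a probability vector $w\in\mathbb R^K$, and a *menu* $W$ is a finite set of portfolios. By Jensen's inequality, $w^\top\mathbf X_t$ also has sub-Gaussianity parameter 1. Its mean $\mu(w)$ and variance $\sigma^2(w)$ therefore lie in $[0,1]$. The mean-variance and the *gap* of $w$ are
$$\mathrm{MV}(w):=(1-\rho)\sigma^2(w)-\rho\mu(w),\qquad \Delta(w):=\mathrm{MV}(w)-\min_{v\in W}\mathrm{MV}(v)\in[0,1].$$
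We identify a set $S$ of $m$ arms with the portfolio $\mathbf 1_S/m$. The menu of all such portfolios is denoted by $W_m$.

In round $t$, a possibly randomized policy chooses $\pi_t\in W$ on the basis of its past and observes only $Y_t:=\pi_t^\top\mathbf X_t$. With $\bar Y:=\frac1n\sum_{t\le n}Y_t$, the regret and the minimax regret are
$$\mathcal R_n(\pi):=\frac{1-\rho}{n}\sum_{t=1}^n(Y_t-\bar Y)^2-\rho\bar Y-\min_{w\in W}\mathrm{MV}(w),\qquad
\mathcal R_n^*(W):=\inf_\pi\sup_{\nu\in\mathcal M_K}\mathbb E_\nu[\mathcal R_n(\pi)].$$
The policies in the infimum may know $n$.

We fix $\rho_0<1$ and let $\rho\in[0,\rho_0]$. We put $\widetilde\rho:=\rho/(1-\rho)$ and read $1/0$ as $\infty$. The positive constants $c$ and $C$ depend only on $\rho_0$ and may change between occurrences.

**Remark 2.1.** Hu et al. (2025) index rewards by pull counts in their Section 2, and describe the reward of a combination at time $t$ in their Section 3.1.2. We index by time, so no reward vector is used twice. Their regret analysis uses only the marginal law of each combination and does not depend on this choice. Our lower bounds do depend on it.

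## 3 The Screen-Halve-Commit Algorithm

Let $|W|\le P$ with $P\ge2$, and put
$$D:=\min\{P,K^2\},\qquad d:=K^2\log(1+P/K^2).$$
Considering the cases $P\le K^2$ and $P>K^2$ separately gives
$$D\log2\le d,\qquad D\log(2P/D)\le2d.\tag{1}$$

For $V\subseteq W$, regard $\psi(w):=ww^\top$ as a vector in the span of $\{\psi(v):v\in V\}$. This span has dimension $D_V\le\min\{|V|,K^2\}$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution on $V$ whose second-moment matrix $\Psi:=\mathbb E[\psi(v)\psi(v)^\top]$ is invertible on the span and satisfies $\psi(w)^\top\Psi^{-1}\psi(w)\le D_V$ for all $w\in V$. We use two routines.

**Estimate$(V,N)$.** Draw $v_1,\dots,v_N$ independently from this distribution. Play each $v_j$ twice and call the rewards $Y_j',Y_j''$. For $w\in V$, return
$$\widehat{\mathrm{MV}}(w):=\frac1N\sum_{j=1}^N\psi(w)^\top\Psi^{-1}\psi(v_j)\,Z_j,\qquad Z_j:=\frac{1-\rho}2(Y_j'-Y_j'')^2-\rho Y_j'.$$

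**Screen$(V,\eta,n)$.** Run Estimate$(V,\lceil C_1D\log(Pn)/\eta^2\rceil)$, where $C_1$ is a large absolute constant. Return the portfolios whose estimates are within $\eta/2$ of the smallest estimate.

> **Algorithm 1 (Screen-Halve-Commit).** Input: $W$, $n$, $N$, $\eta\in(0,1]$.
>
> 1. If $\eta<1$, set $V:=$ Screen$(W,\eta,n)$. Otherwise set $V:=W$.
> 2. For $j=0,\dots,\lceil\log_2D\rceil$, run Estimate$(V,\lceil(3/4)^jN\rceil)$. Keep the $\lceil2^{-j}D\rceil$ portfolios with the smallest estimates, or all of them if there are fewer.
> 3. Play the remaining portfolio $\widehat w$ in all later rounds.

Step 2 adapts the median elimination of Even-Dar et al. (2006). Step 1 confines the exploration in Step 2 to nearly optimal portfolios, whose means may be close to each other. We make no claim of computational efficiency.

### 3.1 Regret Analysis

#### 3.1.1 Upper Bound Analysis

For $0<\Delta\le1$, call $\nu$ *$\Delta$-separated* if it has a unique optimal portfolio in $W$ and all other gaps are at least $\Delta$.

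**Theorem 3.1.** *Let $|W|\le P$ with $P\ge2$.*

*(a) For every $n\ge1$, we have $\mathcal R_n^*(W)\le C(d/n)^{1/3}$.*

*(b) There is a policy, using neither $n$ nor $\Delta$, such that for every $\Delta$-separated $\nu\in\mathcal M_K$ and every $n\ge1$,*
$$\mathbb E_\nu[\mathcal R_n(\pi)]\le C\,\frac{d\log(Kn)}{n\Delta^2}.$$

#### 3.1.2 Lower Bound Analysis

**Theorem 3.2.** *Let $K\ge8$ and $2\le P\le2^K$. There is a menu $W$ of at most $P$ equally weighted portfolios with the following property. If $0<\Delta\le cK^{-4}$ and $n\ge d/\Delta^3$, then for every policy there is a $\Delta$-separated $\nu\in\mathcal M_K$ with*
$$\mathbb E_\nu[\mathcal R_n(\pi)]\ge c\,\frac d{n\Delta^2}.$$
*In particular, $\mathcal R_n^*(W)\ge c(d/n)^{1/3}$ for $n\ge CK^{15}$.*

Thus linear growth in $P$ is unavoidable up to $P\approx K^2$. Beyond that point the growth is logarithmic, and it continues until $d$ is of order $K^3$.

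#### 3.1.3 Drawing Any $m$ Arms

**Theorem 3.3.** *Let $K\ge64$, $2\le m\le K/4$ and $n\ge CK^{15}$. Then*
$$c\left(\frac{K^2\min\{m,\rho^{-2}\}}n\right)^{1/3}\le\mathcal R_n^*(W_m)\le C\left(\frac{K^2\min\{m,\rho^{-2}\}\log(K/m)}n\right)^{1/3}.$$

The bounds have the same order when $m$ is proportional to $K$. For $m=2$, Theorem 3.1(a) removes the logarithm. We do not know whether it is needed in between, and we have not optimized the exponent 15.

**Remark 3.1.** In an experiment with $K=3$, Hu et al. (2025) find little difference between drawing one arm and drawing two. For large $K$ and long horizons, the worst case is different. The regret is $\mathcal O((K/n)^{1/3})$ for $m=1$ and of order $(K^2/n)^{1/3}$ for $m=2$. For fixed $\rho>0$, raising $m$ further, up to $K/4$, costs at most a logarithmic factor. For $\rho=0$, the regret keeps growing and reaches the order $Kn^{-1/3}$.

**Remark 3.2.** If the arms are known to be uncorrelated, then $\mathrm{MV}(w)$ is linear in the $2K$ features $(w_i,w_i^2)$. The proof of Theorem 3.1(a) then applies with $2K$ in place of $K^2$. The extra factor $K$ in $d$ is therefore due to dependence.

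## 4 Proofs

We first collect two concentration results. We then prove a lower bound for detecting a spike by adaptive measurements, and finally turn to the regret. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

### 4.1 Concentration Analysis

**Lemma 4.1.** *For $w\in V$ and $x>0$, the output of Estimate$(V,N)$ satisfies*
$$\mathbb P\Big[|\widehat{\mathrm{MV}}(w)-\mathrm{MV}(w)|>C\big(\sqrt{D_Vx/N}+D_Vx/N\big)\Big]\le2e^{-x}.$$

*Proof.* Let $\boldsymbol\mu:=\mathbb E[\mathbf X_1]$. Since the weights of a portfolio sum to one,
$$\mathbb E[Z_j\mid v_j]=\mathrm{MV}(v_j)=\big\langle\psi(v_j),(1-\rho)\operatorname{Cov}(\mathbf X_1)-\rho\boldsymbol\mu\mathbf 1^\top\big\rangle.$$
This is linear in $\psi(v_j)$, so the estimator is unbiased.

The coefficient $a_j:=\psi(w)^\top\Psi^{-1}\psi(v_j)$ satisfies $|a_j|\le D_V$ and $\mathbb E[a_j^2]\le D_V$. Sub-Gaussianity gives $\mathbb E[|Z_j|^p\mid v_j]\le p!\,C^p$. Hence $\mathbb E|a_jZ_j|^p\le p!\,C^pD_V^{p-1}$ for integers $p\ge2$.

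Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) now gives the claim. It states that if $N$ i.i.d. variables have $p$-th absolute moments at most $p!\,vb^{p-2}/2$ for all $p\ge2$, then their average deviates from its mean by more than $\sqrt{2vx/N}+bx/N$ with probability at most $2e^{-x}$. ∎

Take $x=\log(2Pn^2)$ and $\eta\le1$. For large $C_1$, all errors in Screen$(V,\eta,n)$ are then at most $\eta/4$ with probability at least $1-n^{-2}$. In that case the screening *succeeds*: it keeps the best portfolios of $V$, and everything it keeps is within $\eta$ of them in mean-variance.

**Lemma 4.2.** *Let $x,x'$ be independent and uniform on $\{\pm1\}^\ell$.*

*(a) If $y$ is an $\ell\times\ell$ matrix and $s^2\|y\|^2\le1/2$, then $\mathbb E\exp(s\,x^\top yx')\le\exp(s^2\|y\|_F^2)$.*

*(b) If $M$ is a symmetric operator on $\mathbb R^{\ell\times\ell}$ with $0\preceq M\preceq I$, and $0\le s\le1/(8\ell)$, then*
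$$\mathbb E\exp\big(s\langle xx'^\top,M(xx'^\top)\rangle\big)\le\exp(4s\operatorname{tr}M).$$

*Proof.* Let $0\preceq T\preceq I/4$, and let $g$ be an independent standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb Ee^{x^\top Tx}=\mathbb Ee^{\sqrt2g^\top T^{1/2}x}\le\mathbb Ee^{g^\top Tg}=\det(I-2T)^{-1/2}\le e^{2\operatorname{tr}T}.\tag{2}$$

For (a), averaging over $x'$ gives at most $\exp(s^2x^\top yy^\top x/2)$, and (2) applies.

For (b), fix $x$. The inner product is a quadratic form in $x'$ whose matrix lies between $0$ and $\ell I$. The trace of this matrix is
$$\sum_j\langle xe_j^\top,M(xe_j^\top)\rangle=x^\top M_1x,$$
where $0\preceq M_1\preceq\ell I$ and $\operatorname{tr}M_1=\operatorname{tr}M$. Apply (2) first in $x'$ and then in $x$. ∎

### 4.2 Detection Analysis

Given sets $I_1,\dots,I_\ell\subseteq\{1,\dots,r\}$, map a *seed* $z\in\{\pm1\}^r$ to the vector $x(z)$ with entries $x(z)_i:=\prod_{j\in I_i}z_j$. We call the image $\mathcal Z\subseteq\{\pm1\}^\ell$ a *code*. The map is a group homomorphism, so a uniform seed gives a uniform element of $\mathcal Z$.

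The code has *strength* $h$ if no nonempty subfamily of at most $h$ of the $I_i$ has empty symmetric difference. In that case every polynomial of degree at most $h$ has the same mean on $\mathcal Z$ as on $\{\pm1\}^\ell$, as one checks on monomials. We use two types of codes:

- *Type A:* $|x^\top\widetilde x|\le\ell/2$ for all distinct $x,\widetilde x\in\mathcal Z$.
- *Type B:* $|I_i|\le3$ for all $i$.

The trivial code $\{\mathbf 1\}$, in which every $I_i$ is empty, has both types. The following random constructions are classical. For the sparse one, compare Mossel et al. (2006).

**Lemma 4.3.** *For each $\alpha\in(0,1/10]$ there is $\alpha'>0$ such that, for all large $\ell$, codes of either type exist with $r=\lceil\alpha\ell\rceil$ and strength $\alpha'\ell$.*

*Proof.* For type A, choose the $I_i$ independently and uniformly. For $z\ne\mathbf 1$, the vector $x(z)$ is then uniform on the cube, so $|\sum_ix(z)_i|>\ell/2$ has probability at most $2e^{-\ell/8}$. Since $x(z)^\top x(\widetilde z)=\sum_ix(z\widetilde z)_i$, the type A condition fails with probability at most $2^{r+1}e^{-\ell/8}\to0$.

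A fixed nonempty subfamily has empty symmetric difference with probability $2^{-r}$. For small $\alpha'$, there are at most $(e/\alpha')^{\alpha'\ell}\le2^{r/2}$ subfamilies to consider. So the strength condition also holds with probability tending to one.

For type B, draw three independent uniform indices for each $i$, and let $I_i$ consist of those drawn an odd number of times. A subfamily of $j$ sets has empty symmetric difference only if its $3j$ draws can be matched into equal pairs. This has probability at most $(3j/r)^{3j/2}$. The total failure probability is at most
$$\sum_{1\le j\le\alpha'\ell}(e\ell/j)^j(3j/r)^{3j/2}\le\sum_{j\ge1}\big(15\alpha^{-3/2}\sqrt{\alpha'}\big)^j,$$
which is less than one for small $\alpha'$. ∎

A *measurement procedure* for an unknown $\ell\times\ell$ matrix $U$ adaptively chooses matrices $A_1,\dots,A_N$. It observes $O_t=\langle A_t,U\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Its *transcript* consists of its internal randomness and its observations.

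**Proposition 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $\ell\ge1$ and either type, there are a code $\mathcal Z$ of that type with $|\mathcal Z|\le2^{\ell-1}$ and a law $\lambda_0$ on $\ell\times\ell$ matrices such that:*

*(a) Under $\lambda_0$, almost surely $\|U\|\le C_0$ and $|x^\top Ux'|\le\ell/8$ for all $x,x'\in\mathcal Z$.*

*(b) Let $\lambda_1$ be the law of $U+xx'^\top/\ell$, where $U\sim\lambda_0$, the vectors $x,x'$ are uniform on $\mathcal Z$, and all three are independent. For any measurement procedure, let $\mathbb P_i$ be the law of the transcript when the unknown matrix has law $\lambda_i$. If $\sum_t\|A_t\|_F^2\le c_0\ell^3$ on an event $E$, then*
$$\mathbb P_1[E]\ge\mathbb P_0[E]-1/20.$$

*Proof.* We may replace all queries by zero from the first time the budget $c_0\ell^3$ would be exceeded, and intersect $E$ with the event that no replacement occurs. This changes neither probability. So assume that the budget always holds.

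Put $\delta:=10^{-10}$ and $\alpha:=\delta/400$, and take $\alpha'$ from Lemma 4.3. Let $\ell_0$ be a large absolute constant.

For $\ell<\ell_0$, take the trivial code and let $\lambda_0$ be the point mass at zero. The Kullback–Leibler divergence between the transcript laws is at most $c_0\ell_0^3/2$. For small $c_0$, Pinsker's inequality gives (b).

For $\ell\ge\ell_0$, take the code from Lemma 4.3. Let $k$ be the largest even integer with $2k\le\alpha'\ell$, so that $k\ge\max\{2,\alpha'\ell/4\}$. Put
$$\beta:=\sqrt{\delta\ell},\qquad\phi:=xx'^\top/\ell,$$
and let $G$ have independent standard Gaussian entries. Let $\mathbb Q_0$ be the transcript law for the unknown matrix $G/\beta$. Let $\mathbb Q_{\rm code}$ and $\mathbb Q_{\rm cube}$ be the transcript laws for $G/\beta+\phi$, with $x,x'$ uniform on $\mathcal Z$ and on $\{\pm1\}^\ell$, respectively.

*Step 1: A spike from the whole cube is invisible.* This is the usual second-moment calculation (see Perry et al., 2018). Let $\widetilde\phi$ be an independent copy of $\phi$. The $\chi^2$-divergence of the law of $G+\beta\phi$ from that of $G$ equals
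$$\mathbb Ee^{\beta^2\langle\phi,\widetilde\phi\rangle}-1=\mathbb E\exp\big((\delta/\ell)\,x^\top\mathbf 1\mathbf 1^\top x'\big)-1\le e^{\delta^2}-1,$$
by Lemma 4.2(a). Hence $\mathbb Q_{\rm cube}$ and $\mathbb Q_0$ are within $1/100$ in total variation.

*Step 2: The likelihood ratio.* View matrices as vectors, and put
$$b:=\beta^{-1}\sum_tO_tA_t,\qquad J:=\beta^{-2}\sum_tA_t\otimes A_t,\qquad y:=(I+J)^{-1}b,\qquad M:=I-(I+J)^{-1}.$$
For a fixed unknown matrix $h/\beta$, the transcript has density $\exp(\langle b,h\rangle-\frac12\langle h,Jh\rangle)$ relative to the case $h=0$. Integrate over $h=G+\beta\phi$ and complete the square. For fixed $x,x'$, the resulting density relative to $\mathbb Q_0$ is $e^F$, where
$$F=F_1-F_2,\qquad F_1:=\beta\langle y,\phi\rangle,\qquad F_2:=\tfrac12\beta^2\langle\phi,M\phi\rangle.$$

We have $0\preceq M\preceq I$. If $c_0\le\delta\alpha'/4$, then also $\operatorname{tr}M\le\operatorname{tr}J\le k\ell$.

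Under $\mathbb Q_0$, the posterior of $G$ has mean $y$ and covariance $(I+J)^{-1}$. The variance decomposition and Jensen's inequality give
$$\mathbb E\|y\|_F^2=\mathbb E\operatorname{tr}M\le k\ell,\qquad\mathbb E\|y\|\le\mathbb E\|G\|.$$
We use the standard bounds $\mathbb E\|G\|\le2\sqrt\ell$ and $\mathbb P[\|G\|>3\sqrt\ell]\le e^{-\ell/2}$ (Davidson and Szarek, 2001). By Markov's inequality, the event
$$\mathcal G:=\{\|y\|\le300\sqrt\ell,\ \|y\|_F^2\le300k\ell\}$$
has $\mathbb Q_0$-probability at least $99/100$.

*Step 3: Passing from the cube to the code.* Fix a transcript in $\mathcal G$, and write $\mathbb E_{\rm cube}$ and $\mathbb E_{\rm code}$ for averages over $x,x'$. Lemma 4.2(a) with $s=\pm82\beta/\ell$ and Lemma 4.2(b) with $s=41\delta/\ell$ give
$$\mathbb E_{\rm cube}e^{\pm82F_1}\le e^k,\qquad\mathbb E_{\rm cube}e^{82F_2}\le e^k.$$
By the Cauchy–Schwarz inequality, $\mathbb E_{\rm cube}e^{41|F|}\le2e^k$.

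Let $T(u):=\sum_{j<k}u^j/j!$. Since $k$ is even, Taylor's theorem gives, for all real $u$,
$$0\le e^u-T(u)\le e^{|u|}|u|^k/k!\le40^{-k}e^{41|u|}.$$
The polynomial $T(F)$ has degree less than $2k$ in each of $x$ and $x'$. Its mean is therefore the same on the code as on the cube. It follows that
$$\mathbb E_{\rm code}e^F\ge\mathbb E_{\rm code}T(F)=\mathbb E_{\rm cube}T(F)\ge\mathbb E_{\rm cube}e^F-2(e/40)^k\ge\mathbb E_{\rm cube}e^F-\tfrac1{100}.$$
Integrating over $E\cap\mathcal G$ with respect to $\mathbb Q_0$ and using Step 1, we obtain
$$\mathbb Q_{\rm code}[E]\ge\mathbb Q_0[E]-3/100.$$

*Step 4: Conditioning.* Each $x^\top Gx'/\ell$ is standard Gaussian. With $C_0:=3/\sqrt\delta$, the matrix $G/\beta$ thus violates the bounds in (a) with probability at most
$$e^{-\ell/2}+2\cdot4^re^{-\delta\ell/128}.$$
By the choice of $\alpha$, this is below $1/100$ when $\ell_0$ is large. Let $\lambda_0$ be the law of $G/\beta$ conditioned on these bounds. Then $\mathbb P_0$ and $\mathbb P_1$ are within $1/100$ of $\mathbb Q_0$ and $\mathbb Q_{\rm code}$, respectively, in total variation. This proves (b). ∎

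### 4.3 Regret Analysis

Write $\bar\mu:=\frac1n\sum_t\mu(\pi_t)$. As in Sani et al. (2012), we separate the gaps from the exploration risk by setting
$$\overline{\mathcal R}_n:=\mathbb E\bigg[\frac1n\sum_{t=1}^n\Delta(\pi_t)+\frac{1-\rho}n\sum_{t=1}^n(\mu(\pi_t)-\bar\mu)^2\bigg].$$

**Lemma 4.4.** *For every policy and every $a\in\mathbb R$,*
$$\mathbb E[\mathcal R_n(\pi)]\le\frac1n\sum_{t=1}^n\mathbb E\big[\Delta(\pi_t)+(\mu(\pi_t)-a)^2\big],\tag{3}$$
$$\big|\mathbb E[\mathcal R_n(\pi)]-\overline{\mathcal R}_n\big|\le2\sqrt{\mathbb E[(\bar\mu-a)^2]/n}+1/n.\tag{4}$$

*Proof.* The variables $Y_t-\mu(\pi_t)$ are martingale differences with conditional variances $\sigma^2(\pi_t)\le1$. Hence $\bar\xi:=\bar Y-\bar\mu$ has mean zero and second moment at most $1/n$, and
$$\mathbb E\bigg[\frac1n\sum_t(Y_t-\bar Y)^2\bigg]=\frac1n\sum_t\mathbb E\big[\sigma^2(\pi_t)+(\mu(\pi_t)-a)^2\big]-\mathbb E\big[(\bar\mu-a+\bar\xi)^2\big].$$
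Dropping the last term gives (3). Expanding it and applying the Cauchy–Schwarz inequality to the cross term gives (4). ∎

#### 4.3.1 Upper Bounds

**Lemma 4.5.** *Let $0<\eta\le\gamma\le1$ and $n\ge d$. Suppose that any two portfolios with gaps at most $\eta$ satisfy $(\mu(w)-\mu(w'))^2\le49\gamma$. Then Algorithm 1 with $N=\lceil d^{1/3}(n/\gamma)^{2/3}\rceil$ satisfies*
$$\mathbb E[\mathcal R_n(\pi)]\le C\big((\gamma d/n)^{1/3}+N_0/n+n^{-1/2}\big),$$
*where $N_0$ is the number of rounds in Step 1.*

*Proof.* Consider a stage of Step 2 that reduces $V$ to a proper subset $V'$. Let $e_w$ be the estimation errors, and let $w^*$ be best in $V$. If $w^*$ is discarded, then every retained estimate is at most that of $w^*$. In either case,
$$\min_{V'}\mathrm{MV}-\min_V\mathrm{MV}\le|e_{w^*}|+\min_{w\in V'}|e_w|.$$
The last minimum exceeds a threshold only if at least $|V'|$ errors do. By Markov's inequality, it exceeds the threshold of Lemma 4.1 with probability at most $e^{L-x}$, where $L:=\log(2|V|/|V'|)$. Integrating the tails bounds the conditional expected loss of stage $j$ by
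$$C(\sqrt{u_j}+u_j),\qquad u_j:=\frac{D_VL}{(3/4)^jN}.$$

By (1), $u_0\le2d/N$. For $j\ge1$, we have $L\le\log4$ and $D_V\le4\cdot2^{-j}D$, so $u_j\le C(2/3)^jd/N$. Since $N\ge d$, the expected losses sum to at most $C\sqrt{d/N}$. Step 2 takes at most $CN$ rounds.

To bound $\overline{\mathcal R}_n$, replace $\bar\mu$ by $\mu(\widehat w)$. This can only increase the sum of squares. If the algorithm has not committed by round $n$, define $\widehat w$ by letting it continue.

Every round then contributes at most 2 to the two sums. Unless a screening fails, each round of Step 2 contributes at most $\eta+49\gamma\le50\gamma$, and $\Delta(\widehat w)$ equals the total loss in Step 2. Therefore
$$\overline{\mathcal R}_n\le C\big(N_0/n+\gamma N/n+\sqrt{d/N}+n^{-2}\big).$$
Insert $N$ and apply (4) with $a=0$. ∎

*Proof of Theorem 3.1.* (a) For $n\ge d$, apply Lemma 4.5 with $\eta=\gamma=1$, so that $N_0=0$. For $n<d$, the expected regret is at most 2 by (3).

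(b) We use phased elimination (Lattimore and Szepesvári, 2020, Chapter 22) with restarts. Divide time into epochs of lengths $n_j:=P^{2^j}$, $j\ge0$. In epoch $j$, start from $V=W$ and replace $V$ by Screen$(V,2^{-i},n_j)$ for $i=0,1,\dots$ until the epoch ends.

With probability at least $1-1/n_j$, all completed screenings succeed. In that case only the optimal portfolio remains after the first screening with $2^{-i}<\Delta$. The expected number of suboptimal rounds in the epoch is thus at most $CD\log(n_j)/\Delta^2$.

Every epoch begun by time $n$ has $n_j\le\max\{P,n^2\}$. Summing the geometric series gives at most $CD\log(Pn)/\Delta^2$ suboptimal rounds in expectation. By (1), $D\log(Pn)\le Cd\log(Kn)$. Now apply (3) with $a$ equal to the mean of the optimal portfolio. ∎

The next lemma is the source of the term $\rho^{-2}$ in Theorem 3.3.

**Lemma 4.6.** *If $w,w'\in W_m$ have gaps at most $1/m$ in the menu $W_m$, then $\rho|\mu(w)-\mu(w')|\le7/\sqrt m$.*

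*Proof.* Let $S,S'$ be the corresponding sets, and let $\tau^2:=\operatorname{Var}((w-w')^\top\mathbf X_1)$. Pair the elements of $S\setminus S'$ with those of $S'\setminus S$. Form a random $\widetilde w\in W_m$ from $S\cap S'$ and one member of each pair, chosen by independent fair coins. Then
$$\mathbb E[\mathrm{MV}(\widetilde w)]=\frac{\mathrm{MV}(w)+\mathrm{MV}(w')}2-\frac{1-\rho}4\tau^2+\frac{1-\rho}{4m^2}\sum_{\text{pairs }(i,j)}\operatorname{Var}(X_1^i-X_1^j).$$
The last term is at most $1/m$, and the left side is at least $\min_{W_m}\mathrm{MV}$. Hence $(1-\rho)\tau^2\le8/m$. The Cauchy–Schwarz inequality gives $|\sigma^2(w)-\sigma^2(w')|\le2\tau$. Therefore
$$\rho|\mu(w)-\mu(w')|\le1/m+2(1-\rho)\tau\le7/\sqrt m.\qquad∎$$

*Proof of the upper bound in Theorem 3.3.* By Lemma 4.6, we may apply Lemma 4.5 with $\eta=1/m$ and $\gamma=\min\{1,1/(\rho^2m)\}$. For $P=\binom Km$, we have $d\le CK^2m\log(K/m)$ and $d\le K^3\le n$. Moreover, $N_0\le CK^4(K+\log n)\le Cn^{2/3}$. The terms $N_0/n$ and $n^{-1/2}$ are thus at most $Cn^{-1/3}$, and the bound follows. ∎

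#### 4.3.2 Lower Bounds

We split the arms into two sides with different mean rewards and nearly equal optimal mean-variance. The better side is determined by a spike in one of many blocks of the covariance matrix. Until the learner detects the spike, it does not know at which mean level it should be playing.

**The arms.** Fix integers $q,\ell\ge1$ and $m$ with $2\ell\le m\le32\ell$, and take a code from Proposition 4.1. The *label* that a seed $z$ gives to coordinate $i$ is $x(z)_i$ for type A, and $(z_j)_{j\in I_i}$ for type B. A coordinate has at most 2 or 8 possible labels, respectively. Each label determines a *sign*, namely $x(z)_i$.

There are two *sides* $s\in\{0,1\}$. Each side has $m$ *slots* of its own: $\ell$ left slots, $\ell$ right slots and $m-2\ell$ filler slots.

- The $i$-th left slot holds one arm for each pair consisting of an *index* in $\{1,\dots,q\}$ and a label of coordinate $i$. The same is true of the $i$-th right slot.
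- Each filler slot holds one arm.
- We require that this uses at most $K$ arms. Any remaining *spare* arms are added to an arbitrary slot and have no index or label.

A *block* is a triple $B=(s,a,b)$ consisting of a side and two indices. For seeds $z,z'$, the *regular* set $S(B,z,z')$ takes one non-spare arm from every slot of side $s$. Its left arms have index $a$ and the labels given by $z$. Its right arms have index $b$ and the labels given by $z'$.

Let $\Gamma\in(0,1]$. We consider two cases.

- *Case A:* The code has type A, the menu $W$ consists of the regular sets, and $\widetilde\rho\Gamma\le1/16$.
- *Case B:* The code has type B, the menu is $W=W_m$, and $\widetilde\rho\Gamma\le1/(16\sqrt m)$.

**Proposition 4.2.** *In either case, let $0<\Delta\le\min\{cK^{-4},\Gamma^2\}$ and $n\ge\Gamma^2q^2\ell^3/\Delta^3$. For every policy, there is $\nu\in\mathcal M_K$ with*
$$\mathbb E_\nu[\mathcal R_n(\pi)]\ge c\,\frac{\Gamma^2q^2\ell^3}{n\Delta^2}.$$
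*In Case A, this $\nu$ is $\Delta$-separated.*

*Proof.* Put
$$\varepsilon:=8\Delta/(1-\rho),\qquad N:=\lfloor c_1q^2\ell^3/\Delta^2\rfloor.$$
The constant $c_1\le1$ is fixed in Step 4. The constant in the condition $\Delta\le cK^{-4}$ is then taken sufficiently small. Our assumptions give $c_1q^2\ell^3/(2\Delta^2)\le N\le n$.

*Step 1: A covariance matrix that favors the regular sets.* Say that two distinct arms *conflict* if no regular set contains both. Let $\Lambda$ be the adjacency matrix of this relation. This is the consistency-graph idea of Feige et al. (1996).

In Case B, every $m$-set without conflicts is regular. Indeed, such a set has no spare arm, lies on one side, and has one arm in each slot of that side. Its left arms share an index. Their labels agree pairwise on common seed coordinates, so they come from a single seed. The same holds for its right arms.

Give each arm $i$ on side $s$ the mean $\mu_i:=s\Gamma$. Define
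$$g_i:=\sqrt{\tfrac18+2\widetilde\rho\mu_i},\qquad H_{ij}:=\mathbb 1\{i,j\text{ share a slot}\}-\tfrac1m\mathbb 1\{i,j\text{ share a side}\},$$
$$\Sigma_0:=gg^\top+\frac H{16}+\frac I{16}+\frac\Lambda{32K}.$$
Each side has $m$ slots, so $H\succeq0$ by the Cauchy–Schwarz inequality. Since $\|\Lambda\|\le K$, we get $\Sigma_0\succeq gg^\top+I/32$. The diagonal entries of $\Sigma_0$ are at most $3/8$. Thus $w^\top\Sigma_0w\in[1/8,3/8]$ for every portfolio $w$.

Let $\omega$ be the difference between the two values of $g_i$, so that $\omega^2\le8\widetilde\rho^2\Gamma^2$. If $w\in W_m$ has a fraction $u$ of its arms on side 1, then
$$w^\top\Sigma_0w-2\widetilde\rho\mu(w)=\frac18+\frac1{16m}+\Big[\frac{w^\top Hw}{16}-\omega^2u(1-u)\Big]+\frac{w^\top\Lambda w}{32K}.\tag{5}$$
For regular sets, the last two terms vanish.

For any $m$-set, the squares of the numbers of its arms in each slot sum to at least $m$. Hence $w^\top Hw\ge2u(1-u)/m$, and in Case B the bracket in (5) is nonnegative. A non-regular set contains a conflict, so in Case B it raises (5) by at least $1/(16Km^2)$.

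*Step 2: The perturbation.* Fix an $m$-set $S$ and a block $B=(s,a,b)$. Let $p_i$ be the sum of the signs of those arms of $S$ that have index $a$ and lie in the $i$-th left slot of side $s$. Define $p_i'$ in the same way, using index $b$ and the right slots. Put $\Phi_B(S):=pp'^\top/\ell$.

Each $p_i$ is a sum of at most eight signs, so $p_i^2$ is at most eight times the number of its terms. The same holds for $p_i'$. Therefore
$$\sum_B\|\Phi_B(S)\|_F^2\le(8m/\ell)^2\le C.\tag{6}$$
For $S=S(B,z,z')$, we have $\Phi_B(S)=x(z)x(z')^\top/\ell$, and all other blocks give zero.

Let $U=(U_B)_B$ be a family of matrices with $\|U_B\|\le C_0+1$, and put
$$f_U(S):=\sum_B\langle\Phi_B(S),U_B\rangle.$$
With $w=\mathbf 1_S/m$, this is a quadratic form $w^\top T_Uw$. The symmetric matrix $T_U$ has zero diagonal and entries bounded in absolute value by $Cm^2/\ell\le Cm$. Hence $|f_U(S)|\le Cm$ and $\|T_U\|\le CKm$. In particular, $\Sigma_0-\varepsilon T_U$ is positive definite.

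Define the reward law
$$\nu_U:=\tfrac12\mathcal N(\boldsymbol\mu,\Sigma_0-\varepsilon T_U)+\tfrac12\mathcal N(\boldsymbol\mu,\mathbf 1\mathbf 1^\top).$$
Both components have mean $\boldsymbol\mu$ and coordinate variances at most 1, so $\nu_U\in\mathcal M_K$. Under this law,
$$\mathrm{MV}(w)=\frac{1-\rho}2\Big(1+w^\top\Sigma_0w-2\widetilde\rho\mu(w)-\varepsilon f_U(S)\Big).$$

The *null prior* draws all $U_B$ independently from $\lambda_0$. The *prior spiked at $B$* uses $\lambda_1$ for block $B$ instead. Under the latter, Proposition 4.1(a) and Step 1 give the following almost surely:

- A regular set of block $B$ that matches the spike has $f_U\ge7/8$.
- Regular sets of other blocks have $f_U\le1/8$.
- In Case A, the matching set is unique, and the other regular sets of block $B$ have $f_U\le5/8$.
- In Case B, non-regular sets have gap at least $\frac{1-\rho}2\big(\frac1{16Km^2}-C\varepsilon m\big)\ge\Delta$.

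Thus $\nu_U$ is $\Delta$-separated in Case A. In both cases, if $s$ is the side of $B$, then
$$\Delta(w)\ge\Delta\quad\text{for all }w\in W\text{ with }\mu(w)\ne s\Gamma.\tag{7}$$

*Step 3: Simulating rewards from linear measurements.* Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and put $h_v:=(\varphi_v+\varphi_1)/2$. The centered reward of $w=\mathbf 1_S/m$ has density $h_{v+\zeta}$, where
$$v:=w^\top\Sigma_0w,\qquad\zeta:=-\varepsilon f_U(S),\qquad|\zeta|\le1/16.$$
For $v\in[1/16,1/2]$, the first two $v$-derivatives of $\varphi_v$ are polynomials with bounded coefficients times $\varphi_v$. Hence there is an absolute constant $L$ such that, pointwise,
$$|\partial_vh_v|\le L\varphi_1/2,\qquad|\partial_v^2h_v|\le L\varphi_1/2.$$
In particular, $h_v\pm\partial_vh_v/L$ are probability densities.

Let $\kappa:=L\sqrt{\pi/2}$. Given an observation $O\sim\mathcal N(\kappa\zeta,1)$, draw a simulated centered reward from the density $h_v+\operatorname{sign}(O)\,\partial_vh_v/L$. This requires no further knowledge of $U$.

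Since $\mathbb E[\operatorname{sign}(O)]=L\zeta+\mathcal O(\zeta^2)$, Taylor's theorem shows that the simulated density differs from $h_{v+\zeta}$ by at most $C\zeta^2\varphi_1\le C\zeta^2h_{v+\zeta}$. Its $\chi^2$-divergence from $h_{v+\zeta}$, and hence its Kullback–Leibler divergence, is at most $C\zeta^4$.

By the chain rule, the divergence over $N$ rounds is at most
$$CN(\varepsilon m)^4\le CK^7\Delta^2,$$
where we used $q^2\ell^3\le K^3$. By Pinsker's inequality, for every $U$ the real and simulated runs of $N$ rounds are within $1/20$ in total variation.

*Step 4: Choosing the block.* For $s\in\{0,1\}$, let $E_s$ be the event that $|\mu(\pi_t)-s\Gamma|\ge\Gamma/2$ in at least $N/2$ of the first $N$ rounds. At least one of $E_0$ and $E_1$ always occurs. Choose $s$ such that $E_s$ has probability at least $1/2$ in the simulated run under the null prior.

For a fixed block $B$, the simulated run is a measurement procedure for $U_B$ with queries $A_t=-\kappa\varepsilon\Phi_B(\pi_t)$. The procedure draws the other blocks from $\lambda_0$ itself and adds their contributions to its observations.

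By (6), the quantities $\sum_{t\le N}\|A_t\|_F^2$, summed over all blocks, total at most $CN\varepsilon^2$. Choose $c_1$ so that this is at most $c_0q^2\ell^3/10$. Side $s$ has $q^2$ blocks. By Markov's inequality, one of them, say $B$, exceeds the budget $c_0\ell^3$ with probability at most $1/10$ under the null prior.

Apply Proposition 4.1(b) to the event that $E_s$ occurs and this budget is respected, and then apply Step 3. In the real run under the prior spiked at $B$, the event $E_s$ has probability at least
$$\tfrac12-\tfrac1{10}-\tfrac1{20}-\tfrac1{20}>\tfrac14.$$
Fix a realization $U$ of this prior that has the properties listed in Step 2 and satisfies $\mathbb P_{\nu_U}[E_s]\ge1/4$.

*Step 5: The regret.* Suppose that $E_s$ occurs. If $\mu(\pi_t)\ne s\Gamma$ in at least $n/2$ rounds, then (7) gives $\frac1n\sum_t\Delta(\pi_t)\ge\Delta/2$. Otherwise, at least $n/2$ rounds have mean exactly $s\Gamma$, and
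$$\frac1n\sum_t(\mu(\pi_t)-\bar\mu)^2=\frac1{n^2}\sum_{t<t'}(\mu(\pi_t)-\mu(\pi_{t'}))^2\ge\frac1{n^2}\cdot\frac N2\cdot\frac n2\cdot\frac{\Gamma^2}4.$$
Using the assumption on $n$, we obtain
$$\overline{\mathcal R}_n\ge\frac14\min\Big\{\frac\Delta2,\frac{(1-\rho)N\Gamma^2}{16n}\Big\}\ge c\,\frac{\Gamma^2q^2\ell^3}{n\Delta^2}.$$

Finally, (7) and Jensen's inequality give $\mathbb E[(\bar\mu-s\Gamma)^2]\le\Gamma^2\overline{\mathcal R}_n/\Delta$. By (4) and $\Delta\le\Gamma^2$,
$$\mathbb E[\mathcal R_n(\pi)]\ge\overline{\mathcal R}_n-2\sqrt{\frac{\Gamma^2\overline{\mathcal R}_n}{n\Delta}}-\frac1n\ge\frac{\overline{\mathcal R}_n}2-\frac{3\Gamma^2}{n\Delta}.$$
Since $\Delta$ is below a small constant, the subtracted term is at most $\overline{\mathcal R}_n/4$. ∎

*Proof of Theorem 3.2.* Use Case A with $m=2\ell$ and $\Gamma:=\min\{1,1/(16\widetilde\rho)\}\ge c$. The construction needs at most $8q\ell$ arms, and $|W|\le2q^24^{\ell-1}$.

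If $P\le K^2$, take $\ell:=1$ and $q:=\lfloor\min\{K/8,\sqrt{P/2}\}\rfloor$. If $P>K^2$, take
$$\ell:=\big\lfloor\min\{K/8,\,1+\log_4(P/K^2)\}\big\rfloor,\qquad q:=\lfloor K/(8\ell)\rfloor.$$
In both cases, $8q\ell\le K$, $|W|\le P$ and $cd\le q^2\ell^3\le d$. In the second case, the lower estimate uses $q\ell\ge K/16$ and $\log(1+P/K^2)\le K$.

Proposition 4.2 now gives the first claim. For the second, take $\Delta:=(d/n)^{1/3}$. Since $d\le K^3$, this is at most $cK^{-4}$ when $n\ge CK^{15}$. ∎

*Proof of the lower bound in Theorem 3.3.* Use Case B with
$$\ell:=\min\{\lfloor m/2\rfloor,\lfloor K/64\rfloor\},\qquad q:=\lfloor K/(64\ell)\rfloor,\qquad\Gamma:=\min\{1,1/(16\widetilde\rho\sqrt m)\}.$$
Then $2\ell\le m\le32\ell$, and the construction needs at most $32q\ell+2m\le K$ arms. Since $q\ell\ge K/128$,
$$cK^2\min\{m,\rho^{-2}\}\le\Gamma^2q^2\ell^3\le K^3.$$
Take $\Delta:=(\Gamma^2q^2\ell^3/n)^{1/3}$. Since $\Gamma^2\ge c/K$, the hypotheses of Proposition 4.2 hold for $n\ge CK^{15}$. The proposition gives $\mathcal R_n^*(W_m)\ge c\Delta$, as claimed. ∎
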